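# Approximation Schemes for Simulator-Defined Spatial MDPs with Application to Invasions on Large River Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tamarisk management problem of Alkaee Taleghan et al. (2015) is an MDP on a river network with $n$ reaches. It has exponentially many states, and each reach can affect every other in one step. We give a polynomial-time approximation scheme for it and for a general class of dispersal MDPs with hard budgets. Fix the discount factor, the size of the local state and action spaces, and the number of seeds per site. The goal is an explicit policy with additive error $\alpha R_{max}$, where $R_{max}=n$, with probability $1-\delta$.

If the dispersal kernel is known and all sites share one seed-production law, then $\exp(\mathrm{poly}(1/\alpha))\ln(2/\delta)$ simulator calls suffice, independently of $n$. This covers product-form kernels on any tree and translation-invariant, radially non-increasing kernels on a grid. Interactions may be strong and of any range. If the kernel has product form, only its tree is known, and the expected number of seeds reaching each site is bounded, then $n^{C(\alpha)}$ calls and time suffice. We also prove that the exponential dependence on $1/\alpha$ in the first result, and the growth of the exponent in the second, are unavoidable.

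**Keywords:** invasive species management, Markov decision processes, MDP planning, approximation schemes, sample complexity

## 1. Introduction

A manager facing a biological invasion must decide each year which of many connected sites to treat. Alkaee Taleghan et al. (2015) set out what a planner for this task should deliver. It should make few calls to an expensive simulator, produce a policy that stakeholders can inspect, and stop with a confidence interval on the optimal value. Their algorithm DDV does this at a cost polynomial in the number of states. That number is exponential in the size of the river network. Their experiments have at most seven reaches, and they leave much larger networks as a problem for future algorithms.

They also identify the obstacle. Seeds can travel between any two reaches, so the dynamic Bayesian network is complete and factored-MDP methods have no sparsity to use.

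This paper shows that low rank can take the place of sparsity. All seeds that leave a stretch of river pass through a few points, so the effect of that stretch on the rest of the network is described by a few numbers. We divide the network into *districts*. Each district receives, in advance, a spending quota, a forecast of the seeds it will import, and a target for the seeds it will export. These commitments can be written in far fewer than $n$ bits. We prove that fixing them before anything is observed therefore loses only a small fraction of $R_{max}$.

We use the accuracy $\varepsilon=\alpha R_{max}$ that Alkaee Taleghan et al. chose for their tamarisk experiments. Rewards are known, and the simulator accepts any state and any joint action. With the discount factor and the local dimensions fixed, we prove the following.

1. **Known dispersal (Theorem 12).** Suppose that the kernel is known and is close to one of low rank across a hierarchy of cuts, and that all sites share one seed-production law. The biology is otherwise unknown. Then the number of simulator calls is independent of $n$, and the running time is polynomial in $n$ with an absolute exponent. This includes the tamarisk MDP on every river network.
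2. **Unknown dispersal (Theorem 15).** For an unknown product-form kernel on a known tree, with bounded expected arrivals per site, polynomially many calls and operations suffice. The exponent depends on $\alpha$.
3. **Lower bounds (Theorems 16 and 17).** The first setting can require a number of calls exponential in a power of $1/\alpha$. In the second, no single power of $n$ suffices for every $\alpha$.

The guarantee is informative when management can affect a constant fraction of the landscape. It says little about a budget of one treatment per year on a very large network. The constants are also far too large for direct use, and we report no experiments.

Section 2 gives definitions, and Section 3 shows which landscapes satisfy them. Section 4 reviews earlier work. Section 5 contains the algorithms and lower bounds, and Section 6 concludes.

## 2. Definitions

There are $n$ sites, each with a state in $X$ and an action in $U$. Put $Y=X\times U$, and call $y=(x,u)\in Y^n$ a *configuration*. Let $\Omega$ be a set of local events, with $|Y|,|\Omega|\le q$ and $q\ge2$. A *kernel* $K=(K^1,\dots,K^F)$ consists of $F$ nonnegative $n\times n$ matrices with column sums at most one. The *load* of site $i$ is $\sum_{f,j}K^f_{ij}$.

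**Definition 1** *A dispersal MDP draws its next state $x'\sim P(\cdot|y)$ in three stages, using independent randomness for each draw.*

1. *Each site $j$ draws an event $\omega_j\sim e_j(\cdot|y_j)$.*
2. *For each $f\le F$, site $j$ releases a seed labeled $(f,\omega_j)$. The seed lands at site $i$ with probability $K^f_{ij}$ and is lost with the remaining probability.*
3. *Each site $i$ draws $x_i'$ from a distribution $\varphi_i$ that depends on $y_i$, on $\omega_i$, and on the multiset of labels received.*

*The reward is $r(y)=\sum_i r_i(y_i)$ with $r_i\in[0,1]$, so $R_{max}=n$. The discount factor is $\gamma\in(0,1)$. Local actions have costs in $\{0,\dots,q\}$, and an idle action costs zero. The total cost in each step may not exceed a budget $B$. Emission is* uniform *if all $e_j$ equal a single law $e$.*

The planner knows the rewards, costs, budget, and start state $x^0$. It does not know $e_j$ or $\varphi_i$. A simulator call takes any configuration, whether or not it is within budget, and returns only $x'$. Running time counts arithmetic operations.

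**Definition 2** *For $\alpha\in(0,1)$, an $\alpha$-solution is a policy $\pi$ that always respects the budget, together with an interval of width $\alpha n$ containing $V^\pi(x^0)$ and $V^*(x^0)$.*

Here $V^*$ is the optimum over all policies that respect the budget, including fully centralized ones.

A *hierarchy* is a rooted binary tree whose leaves are the sites. We identify a node with the set $A$ of sites below it.

**Definition 3** *A kernel has width $w\ge F$ if all loads are at most $w$ and there is a hierarchy such that*

- *for every $k\ge1$, at most $wn/k$ nodes have more than $k$ sites, and*
- *for every node $A$ and every $f$, the submatrices $K^f[A,A^c]$ and $K^f[A^c,A]$ have rank at most $w$.*

Summing the first condition over $k$ gives $\sum_A|A|\le wn(3+\ln n)$. Given $k<n$, the *districts* are the maximal nodes with at most $k$ sites. They partition the sites, and there are at most $2wn/k$ of them. For a district $b$, we write $y=(y_b,y_{-b})$. We compare kernels by

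$$\mathrm{dist}(K,\tilde K)=\frac1n\sum_i\min\Big\{1,\sum_{f,j}|K^f_{ij}-\tilde K^f_{ij}|\Big\}.$$

Lipschitz constants of functions of states or configurations refer to the Hamming distance $d_H$. The transport distance $\mathcal W(\mu,\nu)$ is the least expected Hamming distance under a coupling of $\mu$ and $\nu$. Unless stated otherwise, $O(\cdot)$ hides constants that depend only on $F$ and $q$.

We use the standard *volume bound*: a ball of radius $R$ in a $d$-dimensional normed space contains at most $(1+2R/r)^d$ points that are pairwise more than $r$ apart.

**Lemma 4** *(a) $\mathcal W(P(\cdot|y),P(\cdot|\bar y))\le(1+F)\,d_H(y,\bar y)$.*

*(b) If $g_1,\dots,g_M$ are $L$-Lipschitz and $x'\sim P(\cdot|y)$, then*
$$\mathbb E\max_l g_l(x')\le\max_l\mathbb E\,g_l(x')+L(1+2F)\sqrt{n\ln M}.$$

**Proof** For (a), use the same randomness in both transitions. A changed site affects only itself and the destinations of its seeds. For (b), group the randomness by site. Redrawing one group changes at most $1+2F$ coordinates of $x'$. By the bounded-differences inequality (McDiarmid, 1989), each $g_l(x')$ is sub-Gaussian with variance proxy $nL^2(1+2F)^2/4$. The usual bound on the expected maximum gives the claim. ■

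## 3. Invasions in River Networks and Other Landscapes

The tamarisk MDP with $H$ slots per reach is a dispersal MDP with uniform emission and $F=100H$. The sites are the reaches. The event $\omega_j$ records the contents of the slots after treatment and mortality. Each slot owns 100 seeds, and the seeds of an empty slot are inert. The rule $\varphi_i$ handles landing slots, exogenous arrivals, and competition. An affine change of scale turns each reach's penalty into a reward in $[0,1]$.

Its dispersal model (Muneepeerakul et al., 2007) weights a route by one factor for each upstream step and another for each downstream step. More generally, take a tree whose vertices include the sites. We call $K$ a *river kernel* if

$$K^f_{ij}=a^f_j\,\tilde a^f_i\prod_{(v,v')\text{ on the path from }j\text{ to }i}g^f(v,v')$$

for arbitrary nonnegative weights.

A *radial kernel* on a square grid has $K^f_{ij}=p_f(i-j)$, where $p_f$ is a sub-probability distribution on $\mathbb Z^2$ that is a non-increasing function of Euclidean length. A *planar kernel* moves each seed along at most one edge of a given planar graph.

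**Lemma 5** *For $\eta\in(0,1)$, every river, radial, or planar kernel is within distance $\eta$ of a kernel of width $O(\eta^{-1})$, $O(\eta^{-4})$, or $O(\eta^{-2})$, respectively. This kernel and its hierarchy can be found in polynomial time.*

*For river kernels the hierarchy depends only on the tree. It has depth $O(\ln n)$ and at most $6n/k$ nodes with more than $k$ sites, and the ranks of $K$ itself across its nodes are at most 5.*

**Proof** *River kernels.* By inserting links of weight one, assume that the tree has maximum degree three and that the sites are leaves. In such a tree, any set of at least two leaves can be split by one edge into parts of at most two thirds its size.

Cut edges recursively, letting each cut leave a stub in both pieces. If a piece has five stubs, split its stubs, which gives pieces with three and four stubs. Otherwise split its sites. Discard pieces without sites.

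No piece has more than five stubs, and the number of sites falls to at most $2/3$ of its value every two generations. This bounds the depth. It also shows that at most $\sum_{l\ge0}2n/((3/2)^lk)=6n/k$ nodes have more than $k$ sites. A path between a piece and an outside site uses a stub determined by the outside site, and its weight factors at that stub. Hence the ranks are at most five. Finally, set to zero the rows of the sites with load above $F/\eta$. There are at most $\eta n$ such sites.

*Radial kernels.* We use a randomly shifted dyadic grid, as in Arora (1998). Its root cell contains all sites and has area at most $16n$. Write $p_f$ as a mixture of uniform distributions on lattice discs, and keep any point mass at zero unchanged.

Let $s$ be a power of two. For a disc of radius $r\in[2^a,2^{a+1})$, call cells of side $\max\{1,2^a/s\}$ *fine* and cells of side $2^as$ *coarse*. Keep the disc's contribution to entry $(i,j)$ only if $i$ and $j$ share a coarse cell and all pairs of points from their two fine cells are within distance $r$. The first requirement fails with probability $O(1/s)$. The second removes only an annulus holding an $O(1/s)$ fraction of the disc. With $s=O(1/\eta)$, some shift therefore gives distance at most $\eta$.

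An entry that crosses the boundary of a cell of side $h$ comes from discs whose coarse side exceeds $h$. Their fine side exceeds $h/s^2$. So the crossing rows and columns are constant on each of at most $s^4$ subcells. The cells and half-cells form a hierarchy with ranks at most $2s^4$ and at most $32n/k$ nodes of size above $k$. Loads are at most $F$.

*Planar kernels.* Deleting at most $\eta n/(F+1)$ vertices of a planar graph can leave components of size $O(\eta^{-2})$ (Lipton and Tarjan, 1980). Set the rows and columns of the deleted vertices to zero. List the sites component by component and bisect the list recursively. Each interval splits at most two components, so ranks and loads are $O(\eta^{-2})$. ■

## 4. Previous Work on Planning in Large Spatial MDPs

The minimax cost of tabular planning is now well understood (Azar et al., 2012; Zurek and Chen, 2026). It is linear in the number of state-action pairs, and hence exponential in $n$. Sparse sampling (Kearns et al., 1999) avoids enumerating states, but it enumerates joint actions and gives no explicit policy. The factored method of Kearns and Koller (1999) needs few parents per variable and assumes a planning subroutine.

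In ecological management, Nicol et al. (2017) apply graph-based MDP approximations, and Péron et al. (2018) develop approximate dynamic programming for highly connected networks with small transition probabilities. Wu et al. (2014) give a fully polynomial approximation scheme on river trees by rounded dynamic programming. Their problem is a single design decision, with no feedback. Section 5.2 uses a related kind of rounding.

In networked reinforcement learning, Qu et al. (2019) and Lin et al. (2020) use decay of influence with distance to find approximate stationary points among local policies. The closest global guarantee is that of Zhang et al. (2022). It treats an entropy-regularized objective with nearest-neighbor dynamics, under a condition on the strength of the interactions.

Jackson and Lacker (2023) bound the loss from distributed control when costs are convex and the dynamics are uncoupled. Recent mean-field theories treat heterogeneous populations (Mekkaoui and Pham, 2026) and sparse graphs (Schmidt and Cui, 2026). For short-range interactions, approximation by cutting into small pieces is classical (Lipton and Tarjan, 1980), including for stochastic constraint problems (Hunt et al., 2001). Simply deleting the links between pieces fails here, because most seeds may leave their piece. We know of no earlier approximation scheme for feedback control that allows strong interactions, arbitrary dispersal range, and a hard budget together.

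Several of our ideas have precedents. Carpentier et al. (2020) bound the value of multistage problems by fixing the exchanges between subsystems in advance. The principle that an interaction field of small metric entropy can be treated as deterministic comes from mean-field theory (Basak and Mukherjee, 2017). Definition 3 is a real-valued relative of rank-width (Oum and Seymour, 2006). Theorem 17 uses a flat polynomial signal, as in lower bounds for polynomial bandits (Huang et al., 2021).

## 5. Planning with Districts and Scenarios

Let $T$ be the least integer with $\gamma^T/(1-\gamma)\le\alpha/4$. Define

$$L=(2+3F)^T,\qquad \eta=\frac{c_0\,\alpha}{T^2L},\qquad \kappa=1+\frac{\ln 2F}{\ln(1/\gamma)},$$

where $c_0>0$ is a sufficiently small constant depending on $F$ and $q$. Since $2+3F\le(2F)^3$, we have $1/\eta\le C\alpha^{-3\kappa}$ for some $C=C(\gamma,F,q)$.

Both planners follow the same outline.

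**Algorithm 1**

1. Form districts of at most $k$ sites, for a value $k\ge1/\eta$ specified below.
2. Use the simulator to estimate how each district responds to the rest of the network.
3. Search the hierarchy for the set of commitments with the highest estimated value.
4. Return the tables of actions that the districts choose under those commitments.

If $n\le k$, there are at most $q^k$ configurations. Then $e^{O(k)}\ln(2/\delta)$ calls estimate every transition distribution within total variation $\eta$, and solving the empirical $T$-step MDP gives an $\alpha$-solution. We assume $n>k$ from now on.

### 5.1 The Cost of Committing in Advance

We first isolate what is needed from a model of the districts.

**Definition 6** *A district model with error $\xi\ge\eta$ consists of distributions $P_b(\cdot|y)$ on $X^b$ and pseudometrics $d_b\le2F\,d_H$ on $Y^b$ with the following properties, for all $y$ and $\bar y$.*

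- *(M1) $\sum_b\mathcal W(P(\cdot|y)_b,P_b(\cdot|y))\le\xi n$, where $P(\cdot|y)_b$ is the true marginal on $b$.*
- *(M2) $\mathcal W(P_b(\cdot|y_b,y_{-b}),P_b(\cdot|\bar y_b,y_{-b}))\le(1+F)\,d_H(y_b,\bar y_b)$.*
- *(M3) $\sum_b\mathcal W(P_b(\cdot|y_b,y_{-b}),P_b(\cdot|y_b,\bar y_{-b}))\le\sum_bd_b(y_b,\bar y_b)$.*
- *(M4) There is a set $\mathcal R\subseteq Y^n$ with $\ln|\mathcal R|\le\xi^2n$ such that each $y$ has a representative $y'\in\mathcal R$ with the same cost in every district and $\sum_bd_b(y_b,y_b')\le\xi n$.*

The distance $d_b$ measures how different two configurations of $b$ look from outside.

A *scenario* is a sequence $\sigma=(\bar y^0,\dots,\bar y^{T-1})$ of configurations. It is *feasible* if each is within budget. It need not be a possible trajectory. The *quota* of district $b$ at time $t$ is the cost of $\bar y^t_b$.

Let $\ell_T=0$ and $\ell_t=1+(1+3F)\ell_{t+1}$, so that $\ell_t\le L$. Let $r_b=\sum_{i\in b}r_i$. Each district solves the following dynamic program, starting from $J_b^T=0$:

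$$\begin{aligned}
Q_b^t(y_b)&=\gamma^tr_b(y_b)-\ell_{t+1}d_b(y_b,\bar y_b^t)+\sum_{x_b'}P_b(x_b'|y_b,\bar y^t_{-b})\,J_b^{t+1}(x_b'),\\
J_b^t(x_b)&=\max\{Q_b^t(x_b,u_b):u_b\text{ is within the quota}\}.
\end{aligned}\tag{1}$$

Thus a district plans as if the rest of the network followed the scenario, and it pays a penalty when its own exports depart from the scenario. Write $Q^t=\sum_bQ^t_b$, $J^t=\sum_bJ^t_b$, and $J(\sigma)=J^0(x^0)$.

**Lemma 7** *(a) Let $\sigma$ be feasible. Suppose that at every $t<T$ and in every state, $\pi$ picks an action within the quotas with $Q^t(x,u)\ge J^t(x)-\zeta n$, and that it is idle afterward. Then*
$$V^\pi(x^0)\ge J(\sigma)-T(L\xi+\zeta)n.$$

*(b) Some scenario $\sigma$ that costs at most $(B-\eta n)_+$ in each step satisfies*
$$V^*(x^0)\le J(\sigma)+O(T^2L\xi n)+\alpha n/4.$$

**Proof** By (M2) and backward induction, $Q_b^t$ is Lipschitz with constant $1+2F\ell_{t+1}+(1+F)\ell_{t+1}=\ell_t$. So is $J_b^t$, because the allowed actions do not depend on the state.

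Put $G^t(y)=\gamma^tr(y)+\mathbb E_{x'\sim P(\cdot|y)}J^{t+1}(x')$. Since $J^{t+1}$ is a sum over districts, this expectation depends only on the district marginals. By (M1) and (M3), replacing those marginals by $P_b(\cdot|y_b,\bar y^t_{-b})$ changes it by at most $\ell_{t+1}(\xi n+\sum_bd_b(y_b,\bar y_b^t))$. Hence

$$Q^t(y)-L\xi n\;\le\;G^t(y)\;\le\;Q^t(y)+L\xi n+2L\sum_bd_b(y_b,\bar y_b^t).\tag{2}$$

Taking expectations of the left inequality along a trajectory of $\pi$ and summing over $t$ proves (a).

For (b), let $V_t^*(x)$ be the optimal expected value of $\sum_{s=t}^{T-1}\gamma^sr(y^s)$ from state $x$. Let $\Sigma_t$ consist of the sequences $(\bar y^t,\dots,\bar y^{T-1})$ of elements of $\mathcal R$ that each cost at most $(B-\eta n)_+$. We prove by backward induction that, for all $x$,

$$V_t^*(x)\le\max_{\sigma\in\Sigma_t}J^t_\sigma(x)+(T-t)\rho,\qquad \rho=L\xi n\big((1+2F)\sqrt T+5\big).$$

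This is trivial at $t=T$. For $t<T$, let $y=(x,u)$ use an optimal action. Apply the induction hypothesis at the next state, and then Lemma 4(b) with $\ln|\Sigma_{t+1}|\le T\xi^2n$. We obtain a single $\sigma\in\Sigma_{t+1}$, not depending on the next state, such that

$$V_t^*(x)\le G^t_\sigma(y)+L(1+2F)\sqrt T\,\xi n+(T-t-1)\rho.$$

Make at most $\lceil\eta n\rceil\le2\xi n$ sites idle, so that the cost of $y$ falls to at most $(B-\eta n)_+$. By Lemma 4(a), $G^t_\sigma$ is $L$-Lipschitz, so this loses at most $2L\xi n$.

Now prepend to $\sigma$ the representative of the modified $y$. Then $y$ is within the quotas, and (2) gives $G^t(y)\le J^t(x)+3L\xi n$. This completes the induction. Rewards from time $T$ onward contribute at most $\alpha n/4$. ■

The planner must work with estimates. Suppose that, for each scenario, it runs (1) with transition distributions $\hat P^t_b$ and distances $\hat d_b$, obtaining $\hat Q$ and $\hat J(\sigma)$.

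**Lemma 8** *Suppose that $\xi=O(\eta)$ and that, for every scenario and every $t$,*

$$\sum_b\Big[\max_{y_b}\mathcal W\big(\hat P_b^t(\cdot|y_b),P_b(\cdot|y_b,\bar y^t_{-b})\big)+\|\hat d_b-d_b\|_\infty\Big]=O(\eta n).\tag{3}$$

*Let $\hat\sigma$ maximize $\hat J$ over a set of feasible scenarios that includes all those costing at most $(B-\eta n)_+$ per step. Then the policy that is greedy for $\hat Q$ within the quotas of $\hat\sigma$, together with the interval $\hat J(\hat\sigma)\pm\alpha n/2$, is an $\alpha$-solution.*

**Proof** In each backup, $|\hat P\hat J-PJ|\le\|\hat J-J\|_\infty+|(\hat P-P)J|$, and $J$ is $L$-Lipschitz. So the error in $\hat Q_b^t$ grows by at most $L$ times the bracket in (3). Therefore $\sum_b\|\hat Q^t_b-Q^t_b\|_\infty=O(TL\eta n)$ for every scenario. Lemma 7, with $\zeta=O(TL\eta)$, gives

$$\hat J(\hat\sigma)-O(T^2L\eta n)\le V^\pi(x^0)\le V^*(x^0)\le\hat J(\hat\sigma)+O(T^2L\eta n)+\alpha n/4.$$

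For small enough $c_0$, both $O(\cdot)$ terms are at most $\alpha n/4$. ■

### 5.2 Searching for the Best Scenario

There are exponentially many scenarios. We search them by compressing what each node of the hierarchy exchanges with its complement.

Fix a symbol $a^\circ\in Y$. Every function of a configuration is uniquely a polynomial in the indicators $\mathbb I[y_j=a]$, $a\ne a^\circ$, with at most one factor per site in each monomial. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, summed also over coordinates if the function is vector-valued. This norm bounds the $\ell_1$ norm of every value, and it does not increase when some sites are fixed.

Suppose that each district has a vector-valued polynomial $z_b(y_{-b})$ that describes its surroundings. For each node $A$ at or above the districts, define

$$\begin{aligned}
\Delta_A^+(y_A,y_A')&=\sum_{b\not\subseteq A}\|z_b(y_A,\cdot)-z_b(y_A',\cdot)\|,\\
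\Delta_A^-(y_{A^c},y_{A^c}')&=\sum_{b\subseteq A}\|z_b(\cdot,y_{A^c})-z_b(\cdot,y_{A^c}')\|.
\end{aligned}$$

Let $\tau=1/\lceil w(3+\ln n)/\eta\rceil$, so that $\tau\sum_A|A|\le\eta n$.

**Lemma 9** *Suppose that no $M+1$ points are pairwise more than $r_A^\pm$ apart in $\Delta_A^\pm$. Given $M$ and the polynomials, one can construct*

- *a rounding map $\hat z$ with $\sum_b\|\hat z_b(y)-z_b(y_{-b})\|_1\le\sum_A(r_A^++r_A^-)$ for all $y$, and*
- *a set of feasible scenarios that includes all those costing at most $(B-\eta n)_+$ per step,*

*such that any objective $\sum_bg_b\big(\sigma_b,\hat z_b(\bar y^0),\dots,\hat z_b(\bar y^{T-1})\big)$ can be maximized exactly over this set. The number of operations and evaluations of the $g_b$ is $(q^kM/\tau)^{O(T)}$ times a fixed polynomial in the input size. The same holds for maximization over single configurations without a budget.*

**Proof** Given a finite set of candidates, select up to $M$ of them by repeatedly taking the one farthest from those already selected (Gonzalez, 1985). In $\Delta^\pm_A$, every candidate is then within $r_A^\pm$ of a selected point. Otherwise we would have $M+1$ points pairwise farther apart. This procedure does not need to know $r_A^\pm$.

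Going up the hierarchy, select sets $N_A^+\subseteq Y^A$ using $\Delta_A^+$. The candidates are $Y^b$ at a district, and $N^+_{A_1}\times N^+_{A_2}$ at a node with children $A_1,A_2$. Going down, select sets $N_A^-\subseteq Y^{A^c}$ using $\Delta_A^-$. The root has only the empty configuration. The candidates for $A_1$ are $N_A^-\times N^+_{A_2}$, and symmetrically for $A_2$.

Let $[\cdot]$ denote the nearest selected point, with ties broken in a fixed way. For a configuration $y$, define

$$\mathrm{out}_b=[y_b],\quad \mathrm{out}_A=[\mathrm{out}_{A_1},\mathrm{out}_{A_2}],\quad \mathrm{in}_{A_1}=[\mathrm{in}_A,\mathrm{out}_{A_2}],\quad \hat z_b(y)=z_b(\mathrm{in}_b).$$

We pass from $y_{-b}$ to $\mathrm{in}_b$ by applying the upward rounding once at each node disjoint from $b$, and then the downward rounding once at each node containing $b$. Each rounding changes $z_b$ by at most the term for $b$ in the corresponding $\Delta_A^\pm$. The two points involved in a rounding do not depend on $b$. Summing over $b$ gives the error bound.

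To enforce the budget, add costs up the hierarchy and round up at each node to a multiple of $\tau|A|$. There are at most $q/\tau+1$ possible values at a node. Zero stays zero, and the total excess is at most $\eta n$. Admit a scenario if its rounded cost at the root is at most $B$ in every step.

The value $\mathrm{out}_A$ and the rounded cost at $A$ depend only on $y_A$. For $b\subseteq A$, the value $\hat z_b$ depends only on $y_A$ and $\mathrm{in}_A$. For each choice of $\mathrm{out}_A$, $\mathrm{in}_A$, and rounded cost at the $T$ times, store the best attainable $\sum_{b\subseteq A}g_b$. Fill this table by enumeration at the districts, and by combining compatible entries of the two children elsewhere. ■

### 5.3 A Number of Simulator Calls Independent of Network Size

In this subsection emission is uniform. The planner is given a kernel $\tilde K$ of width $w$, with its hierarchy, such that $\mathrm{dist}(K,\tilde K)\le\eta$. Set $k=\lceil2w^3/\eta^4\rceil$.

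Let $W$ consist of the entries of $\tilde K$ that join different districts. Each matrix $\tilde K^f[b,b^c]$ has row sums at most $w$ and column sums at most one, so its squared operator norm is at most $w$. Its rank is also at most $w$. Thus

$$\sum_{f,i,j}(W^f_{ij})^2\le\frac{2wn}{k}Fw^2\le F\eta^4n.\tag{4}$$

Define the *seed pressure* by $z(y)_{i,f,a}=\sum_jW^f_{ij}\,\mathbb I[y_j=a]$, and let $z_b$ be its restriction to $i\in b$. The values of $z_b$ lie in a space of dimension at most $wFq$ and have $\ell_1$ norm at most $w|b|$.

Define $P_b(\cdot|y_b,z_b)$ by running Definition 1 inside $b$ with the kernel $\tilde K[b,b]$, and adding independent Poisson arrivals. The number of added seeds with label $(f,\omega)$ at site $i$ has mean $\sum_az_{i,f,a}\,e(\omega|a)$. Poisson laws with means $\lambda$ and $\lambda'$ are within total variation $|\lambda-\lambda'|$, so

$$\mathcal W\big(P_b(\cdot|y_b,z_b),P_b(\cdot|y_b,z_b')\big)\le\|z_b-z_b'\|_1.\tag{5}$$

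Let $P_b(\cdot|y)=P_b(\cdot|y_b,z_b(y))$. Let $d_b(y_b,y_b')$ be the $\ell_1$ change in $z$ when $y_b$ is replaced by $y_b'$.

**Lemma 10** *This is a district model with error $O(\eta)$. Moreover, there are numbers $\epsilon_b$ with $\sum_b\epsilon_b=O(\eta n)$ such that $\mathcal W(P(\cdot|y)_b,P_b(\cdot|y))\le\epsilon_b$ for all $y$.*

**Proof** Changing one site changes $z$ by at most $2F$. Property (M2) follows as in Lemma 4(a), and (M3) follows from (5).

For (M4), the contribution of $y_b$ to $z$ has norm at most $F|b|$ and lies in a space of dimension at most $wFq$. For each of the at most $qk+1$ costs, the volume bound gives $(1+2F/\eta)^{wFq}$ representatives at radius $\eta|b|$. Taking products over districts,

$$\ln|\mathcal R|\le\frac{2wn}{k}\big(\ln(qk+1)+wFq\ln(1+2F/\eta)\big)=O(\eta^2n).$$

It remains to prove the last assertion, which implies (M1). Couple each seed's destinations under $K$ and $\tilde K$ maximally. The arrivals at $i$ then differ with probability at most $\min\{1,\sum_{f,j}|K^f_{ij}-\tilde K^f_{ij}|\}$. These bounds sum to at most $\eta n$, so we may work with $\tilde K$.

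Fix $b$. Reveal the events outside $b$, and then reveal, one site of $b$ at a time, which outside seeds land there. When site $i$ is reached, seed $(j,f)$ is still unplaced with probability

$$\rho^f_{ij}=1-\sum_{i'\in b,\ i'<i}W^f_{i'j}.$$

Given the history, the unplaced seeds land at $i$ independently, with probabilities $W^f_{ij}/\rho^f_{ij}$. Put $v_i=\sum_{f,j}(W^f_{ij})^2/\rho^f_{ij}$, omitting terms with zero numerator.

A sum of independent Bernoulli variables with means $p_j$ is within total variation $\sum p_j^2$ of the Poisson law with the same mean (Le Cam, 1960). So, given the history, the label counts at $i$ are close to independent Poisson counts, with expected total variation error at most $v_i$. The mean for label $(f,\omega)$ is

$$\sum_j\mathbb I[\omega_j=\omega,\ (j,f)\text{ unplaced}]\,W^f_{ij}/\rho^f_{ij}.$$

The summands are independent. The expectation of this sum is the mean prescribed by the model, and the variances over all labels add up to at most $v_i$. Replacing the random means by their expectations costs at most $\sqrt{Fqv_i}$ more.

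At each site, couple the true counts maximally with counts that have the model's law conditionally on the whole history. The model counts are then independent across sites. They are also independent of the randomness inside $b$. They differ from the true counts at $i$ with probability at most $v_i+\sqrt{Fqv_i}$, a bound that does not depend on $y$.

By (4), the terms of $\sum_iv_i$ with $\rho^f_{ij}\ge\eta^2$ total at most $F\eta^2n$. For a given seed, terms with $\rho^f_{ij}<\eta^2$ occur in at most one district. Each is at most $W^f_{ij}$, and together they are less than $\eta^2$. Thus $\sum_iv_i\le2F\eta^2n$, and Cauchy–Schwarz gives $\sum_i(v_i+\sqrt{Fqv_i})=O(\eta n)$. ■

The planner cannot set a district's seed pressure directly. It must find configurations that produce the pressures it needs, in many districts at once. For a list of *probes* $y^{(1)},\dots,y^{(R)}$, define $\mathrm{gap}_b(z)=\min_l\|z-z_b(y^{(l)})\|_1$.

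Lemma 9 applies to the linear polynomials $z_b$ with $r_A^\pm=\tau|A|$ and $M=\lceil(1+2w/\tau)^{wFq}\rceil$. Indeed, each $\Delta_A^\pm$ is an $\ell_1$ distance between vectors of norm at most $w|A|$ in a space of dimension at most $wFq$. The rounding error is at most $2\eta n$.

**Lemma 11** *Without calling the simulator, one can find $R=e^{O(k)}$ probes such that $\sum_b\mathrm{gap}_b(z_b(y))\le6\eta n$ for every $y$.*

**Proof** Start with any probe. The gaps are 1-Lipschitz in $\ell_1$, so Lemma 9 finds a configuration whose total gap is within $4\eta n$ of the maximum. If its total gap exceeds $2\eta n$, add it to the list and repeat. Otherwise stop.

Say that a new probe is *novel* for $b$ if its gap there exceeds $\eta|b|$. These districts contribute more than $\eta n$ to the total gap, and each contributes at most $2w|b|$. So they contain more than $\eta n/(2w)$ sites. By the volume bound, at most $(1+2w/\eta)^{wFq}$ probes are novel for any one district. Hence

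$$R\le1+(2w/\eta)(1+2w/\eta)^{wFq}=e^{O(k)}.\qquad■$$

**Theorem 12** *Suppose that emission is uniform and that the planner is given a kernel of width $w$ within distance $\eta$ of $K$, together with its hierarchy. With probability at least $1-\delta$, it finds an $\alpha$-solution using*

$$\exp\big(O(w^3/\eta^4)\big)\ln(2/\delta)$$

*simulator calls and $\exp(O(w^3/\eta^5))\,n^c\ln(2/\delta)$ operations, where $c$ is an absolute constant. The policy is deterministic. It consists of one lookup table for each district and each of the first $T$ steps.*

*In particular, for a known river, radial, or planar kernel, the number of calls is at most $\exp(C\alpha^{-c'\kappa})\ln(2/\delta)$, where $c'$ is absolute and $C$ depends only on $\gamma$, $F$, and $q$.*

**Proof** Find the probes, and then run $N$ independent rounds of the following experiment. Assign each district independently and uniformly to one of $G=\lceil1/\eta\rceil$ groups. For each probe, each group, and each word in $Y^k$, overwrite every district in the group with the prefix of the word of the appropriate length, and call the simulator.

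For every triple $(b,l,y_b)$, fix one word with prefix $y_b$. Each round then supplies one sample of $x_b'$ for that triple.

When $b$ is overwritten, any other district is overwritten with probability $1/G$. The expected change in $z_b$ is therefore at most $2\eta\lambda_b$, where $\lambda_b=\sum_{i\in b}\sum_{f,j}W^f_{ij}$. By Lemma 10 and (5), the law of the sample is within transport distance $\epsilon_b+2\eta\lambda_b$ of $P_b(\cdot|y_b,z_b(y^{(l)}))$. These bounds sum to $O(\eta n)$, since $\sum_b\lambda_b\le Fn$.

Let $\mathrm{TV}_{b,l,y_b}$ be the total variation distance between the empirical distribution and its mean. Put $Z=\sum_b|b|\max_{l,y_b}\mathrm{TV}_{b,l,y_b}$. Then $\mathbb EZ\le nRq^k\sqrt{q^k/N}$, and changing one round changes $Z$ by at most $n/N$. Take

$$N=\big\lceil\eta^{-2}\big(R^2q^{3k}+\ln(1/\delta)\big)\big\rceil.$$

The bounded-differences inequality gives $Z\le2\eta n$ with probability at least $1-\delta$. No union bound over districts is needed.

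For a scenario, let $\hat P_b^t$ be the empirical table of the probe whose pressure on $b$ is nearest to $\hat z_b(\bar y^t)$. Writing $z_b=z_b(\bar y^t)$, that pressure is within $\mathrm{gap}_b(z_b)+2\|\hat z_b-z_b\|_1$ of $z_b$. These distances sum to at most $10\eta n$. The $d_b$ are known exactly, so (3) holds. Lemma 9 maximizes $\hat J$, and Lemma 8 gives an $\alpha$-solution.

The number of calls is $NRGq^k=e^{O(k)}\ln(2/\delta)$. For the running time, use $T\le1/\eta$ and $(3+\ln n)^D\le e^3D!\,n$ with $D=O(wT)$. The last assertion follows from Lemma 5. ■

The simulator calls and the event $Z\le2\eta n$ do not depend on the start state, rewards, or budget. One set of calls therefore serves all of these simultaneously.

### 5.4 Planning When Only the River Is Known

Now let $K$ be an unknown river kernel on a known tree, with loads at most a known $\Lambda$. Emission need not be uniform. We use the hierarchy of Lemma 5, with $w=\max\{6,F,\Lambda\}$ and $k=\lceil\eta^{-12}\rceil$. There are at most $12n/k$ districts. In this subsection, $C$ denotes constants that depend only on $\alpha,\gamma,F,q,\Lambda$.

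Seed pressure can no longer be computed, so we define the model through observable effects. Let $P_b(\cdot|y)$ be the true marginal, and let

$$d_b(y_b,y_b')=\sum_{b'\ne b}\ \max_{y_{-b}}\ \mathcal W\big(P_{b'}(\cdot|y_b,y_{-b}),P_{b'}(\cdot|y_b',y_{-b})\big).\tag{6}$$

**Lemma 13** *This is a district model with error $O(\eta)$.*

**Proof** Property (M1) is exact, and (M2) follows from Lemma 4(a). Property (M3) follows by changing one district at a time. A change at $j$ affects another site $i$ with probability at most $\sum_fK^f_{ij}$, so $d_b\le F\,d_H$.

For (M4), the columns of $K^f[b^c,b]$ lie in the unit $\ell_1$ ball of a space of dimension at most five. Divide them into $m=O(\eta^{-5})$ classes of diameter at most $2\eta$. For each $f$, class, and $\omega$, count the sites $j$ in that class with $\omega_j=\omega$. Each count has variance at most $k$. The *signature* of $y_b$ consists of its cost and the integer parts of these at most $Fmq$ expected counts.

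Take two configurations with the same signature and draw their events independently. Their counts differ by at most $Fmq(1+2\sqrt k)$ in expected $\ell_1$ norm. Pair as many seeds as possible with the same label and class, and couple the destinations outside $b$ of each pair maximally. The expected number of outside sites that receive different labels is at most

$$2\eta F|b|+Fmq(1+2\sqrt k).$$

This coupling does not involve $y_{-b}$, so the same quantity bounds $d_b$. Its sum over districts is $O(\eta n+nm/\sqrt k)=O(\eta n)$. Keeping one representative for each signature gives $\ln|\mathcal R|=O((n/k)\,m\ln k)=O(\eta^2n)$. ■

Signatures appear only in this proof. The planner needs only the transition tables and the distances (6).

Let $Z_b(y_{-b})$ be the vector of all probabilities $P_b(x_b'|y_b,y_{-b})$. For a set $A$ disjoint from $b$, put

$$p_b(A)=\sum_f\sum_{i\in b}\sum_{j\in A}K^f_{ij}.$$

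Then $p_b(b^c)\le k\Lambda$, and the sum of $p_b(A)$ over districts disjoint from $A$ is at most $F|A|$.

A site $j\notin b$ delivers to $b$ a multiset of (destination, label) pairs. Write its law as $\delta_\emptyset+s_{bj}(y_j)$, where $\delta_\emptyset$ is the point mass on the empty delivery. The signed measure $s_{bj}(y_j)$ has $\ell_1$ norm at most $2p_b(j)$. Deliveries from different sites are independent, so their laws convolve. Hence

$$Z_b(y_{-b})=\sum_{I\subseteq b^c}\Phi_b\Big(\mathop{\ast}_{j\in I}s_{bj}(y_j)\Big),\tag{7}$$

where the linear map $\Phi_b$ sends a law of total arrivals to the resulting table. Its $\ell_1$ operator norm is at most $q^k$.

The term for $I$ depends only on $y_I$, and it has coefficient norm at most $q^k\prod_{j\in I}4q\,p_b(j)$. Multiplying by $2^{|I|-D}$ and summing over $I$ shows that, for every $D\ge0$ and every set $I_0$ of at most two sites,

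$$\sum_{I\supseteq I_0,\ |I|>D}\|\text{term for }I\|\le C\,2^{-D}\prod_{j\in I_0}p_b(j).\tag{8}$$

Fix a constant $D$ for which $C2^{-D}\le\eta/k$ in (8). By inclusion–exclusion, the coefficients of $Z_b$ of degree at most $D$ are determined by its values at configurations that differ from $a^\circ$ at no more than $D$ outside sites. Sample all of these, for every $b$ and $y_b$.

Put $\nu=\eta/(kn^3)$. By Hoeffding's inequality, $Cn^C\ln(2/\delta)$ calls give estimates $z_b$ of the parts of $Z_b$ of degree at most $D$, with total coefficient error at most $\nu$, with probability $1-\delta$. We assume that this event holds.

**Lemma 14** *Apply Lemma 9 to either of the following families.*

- *The polynomials $z_b$, with weights $\beta_b=1$.*
- *A single difference $z_{b'}(y_b,\cdot)-z_{b'}(y_b',\cdot)$, placed at $b'\ne b$ with weight $\beta_{b'}=p_{b'}(b)$. All other polynomials and weights are zero.*

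*With $M=Cn$, the rounding error is at most $(\eta/k)\|\beta\|_1+32n\nu$.*

**Proof** Put $\beta_A^+=\sum_{b\not\subseteq A}\beta_bp_b(A)$ and $\beta_A^-=\sum_{b\subseteq A}\beta_b$. The hierarchy has logarithmic depth, so $\sum_A(\beta_A^++\beta_A^-)\le C\ln n\,\|\beta\|_1$. It therefore suffices to verify the hypothesis of Lemma 9 for $r_A^\pm=\theta\beta_A^\pm+8\nu$, with $\theta=1/(C\ln n)$.

Build a comparison family from the true expansion (7). Keep the terms with $|I|\le D'$, and then keep the monomials of degree at most $D$. For the second family, also take the difference.

Only terms that meet $A$ affect $\Delta_A^+$. For the second family, only terms that meet $b$ survive the difference. So (8) shows that passing to the comparison family changes $\Delta_A^\pm$ by at most $C2^{-D'}\beta_A^\pm+4\nu$. This is at most $r_A^\pm/2$ for some $D'\le C\ln\ln(3n)$. Equation (8) also shows that the comparison distances have diameter at most $C\beta_A^\pm$.

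We now bound their dimension. For $j\in A$, let $c_j^f\in\mathbb R^5$ give column $j$ of $K^f[A^c,A]$ in a fixed basis of the column space. Define

$$\psi_j(y_j)=e_j(\cdot|y_j)\otimes\bigotimes_{f}(1,c_j^f)\in\mathbb R^{d},\qquad d\le q6^F.$$

Given $\omega_j$, the delivery law is a convolution of $F$ measures, each affine in one $c_j^f$. So, for a district $b\not\subseteq A$, the measure $s_{bj}(y_j)$ is the image of $\psi_j(y_j)$ under a linear map that does not depend on $j$.

Convolution is commutative and multilinear. Hence the terms of (7) with $|I|\le D'$ depend on $y_A$ only linearly through the symmetric tensors

$$\sum_{I\subseteq A,\ |I|=l}\ \prod_{j\in I}\psi_j(y_j),\qquad 0\le l\le D'.$$

These have at most $(D'+1)^d$ coordinates in all, and they are the same for every outside district. Truncation at degree $D$ splits each coordinate into at most $D+1$ homogeneous parts. Fixing one district and taking a difference acts on only one side of the cut, so it does not increase the count.

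Thus the comparison version of $\Delta_A^+$ comes from a norm in dimension at most $(D+1)(D'+1)^d$. The same argument with $K^f[A,A^c]$ applies to $\Delta_A^-$. Points that are more than $r_A^\pm$ apart are more than $r_A^\pm/2$ apart in the comparison distance. By the volume bound, their number is at most

$$(C/\theta)^{(D+1)(D'+1)^d}\le\exp\big(C(\ln\ln 3n)^{C}\big)\le Cn.\qquad■$$

**Theorem 15** *Let $K$ be an unknown river kernel on a known tree, with loads at most a known $\Lambda$. Let all $e_j$ and $\varphi_i$ be unknown. With probability at least $1-\delta$, an $\alpha$-solution consisting of district tables can be found with $Cn^C\ln(2/\delta)$ simulator calls and operations, where $C=C(\alpha,\gamma,F,q,\Lambda)$.*

**Proof** We verify (3). To obtain $\hat P_b^t$, project each row of $\hat z_b(\bar y^t)$ onto the probability simplex in $\ell_1$. This at most doubles its error. Transport distance within a district is at most $k$ times $\ell_1$ distance. By (8) and Lemma 14, the truncation, estimation, and rounding errors therefore contribute $O(\eta n)$ in total.

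To estimate one term of (6), use the function

$$\mu\mapsto\max\Big\{\sum_xg(x)\mu(x):g\text{ is 1-Lipschitz with values in }[0,k]\Big\}.$$

By duality it equals $\mathcal W$ on differences of distributions, and it is $k$-Lipschitz in $\ell_1$. Apply it to row $y_{b'}$ of the difference polynomial, and maximize over configurations with Lemma 9. By (8) and Lemma 14, the error is $O(\eta\,p_{b'}(b)+kn\nu)$. Summing over $b'$ gives $\|\hat d_b-d_b\|_\infty=O(\eta|b|)$.

There are at most $Cn^2$ such maximizations, followed by one over scenarios. Each takes $Cn^C$ operations. Lemmas 13 and 8 complete the proof. ■

### 5.5 Lower Bounds on the Number of Simulator Calls

In both results the planner makes at most $N$ calls and must return an $\alpha n$-optimal policy with probability at least $2/3$. Its computation is unrestricted, and all actions are free.

**Theorem 16** *Fix $\gamma\ge1/2$, $F\ge4$, and $q\ge12$. There is a constant $c>0$ such that, for all small $\alpha$ and arbitrarily large $n$, some known river kernel requires $N\ge\exp(c\,\alpha^{-\kappa/12})$, even with uniform emission.*

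**Proof** Let $m=\lfloor F/2\rfloor$. A *gadget* consists of two complete $m$-ary trees of depth $h$ with a common root. Links point toward the root in the *input* tree and away from it in the *output* tree. Each site sends one seed along each outgoing link. Use $m$ of the seed indices for sites of even depth and another $m$ for sites of odd depth. This is then a river kernel with weights in $\{0,1\}$. Join any number of gadgets by links of weight zero.

The local states are *start*, $0$, $1$, *wait*, *on*, and *dead*, and the actions are bits. All sites begin in *start*. Each input site $i$ has a secret bit $s_i$, which is part of $\varphi_i$.

The event at $j$ consists of its state and a bit $a_j$. This bit is uniformly random in *start* and equals $u_j$ otherwise. For an input site $i$, let $\chi_i$ be the parity of $a_i$ and the bits of its children in the input tree, omitting $a_i$ at the root. The map from the non-root bits to $\chi$ is a bijection onto the vectors of even parity.

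The transitions are as follows.

- An input site in *start* whose children are all in *start* moves to $\chi_i$ if $u_i=s_i$, and to a fresh random bit otherwise.
- An input site holding a bit, whose children all hold bits, *passes* if its bit equals $\chi_i$. It then moves to *wait*, or to *on* if it is a leaf.
- In every other case, an input site in *start* or holding a bit becomes *dead*.
- A waiting input site turns *on* once all its children are *on*. A non-root output site turns *on* once its parent is *on*. No other changes occur.

Only output leaves that are *on* earn reward, one unit per step.

If the first action equals the secret, the resulting bits have even parity. The second action can then make every site pass, and the output leaves turn on at time $2h+2$. If any guess is wrong, the bits are uniform, because every proper subset of the coordinates of a uniform even-parity vector is uniform. With probability $1/2$ their parity is odd. Some site must then fail, and the gadget earns nothing.

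A gadget has fewer than $4m^h$ sites, so $V^*(x^0)\ge\gamma^{2h+2}n/4$. Choose the largest $h$ with $\gamma^{2h+2}\ge16\alpha$. An $\alpha n$-optimal policy must then guess correctly in at least half of the gadgets, in expectation.

Now draw the secrets uniformly. In any call, the random bits of *start* sites affect the response only through a subset of the coordinates of $\chi$. This subset is proper unless the whole input tree is in *start* and its action equals its secret. In every other case the gadget's response has a law that does not depend on the secret.

Each call thus tests at most one candidate per gadget. The final guess is correct with probability at most $(N+1)2^{-m^h}$, and this must be at least $1/3$. Finally, $m^h$ is at least a constant times $\alpha^{-\ln m/(2\ln(1/\gamma))}$. Since $\ln m\ge(\ln F)/3$ and $\kappa\le2\ln F/\ln(1/\gamma)$, the claim follows. ■

For these parameters, Theorems 12 and 16 determine the worst-case number of calls $N^*$ over known river kernels of all sizes, with uniform emission, in the following sense. As $\alpha\to0$,

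$$\ln\ln N^*=\Theta\big(\kappa\ln(1/\alpha)\big),$$

with absolute implied constants.

**Theorem 17** *Fix $\gamma$ and an integer $D\ge3$, and let $\alpha=\gamma/(5e^6D\cdot D!)$. On any known tree, unknown river kernels with $F=2$, $q=6$, and all loads equal to one require $N=\Omega(n^{D/4-1/2})$ as $n\to\infty$. This holds even if all $e_j$ and $\varphi_i$ are known. The implied constant depends on $D$.*

**Proof** Index the two seeds by $f=\pm1$. For a uniformly random secret $s\in\{\pm1\}^n$, let $K^f_{ij}=\mathbb I[s_j=f]/n$. The actions are signs, and $\omega_j=u_j$. Thus site $j$ sends one seed to a uniformly random site, and the seed's label determines the sign $v_j=s_ju_j$.

Designate $R=\lfloor e^{-5}n/D\rfloor$ sites as receivers. A receiver that gets exactly $D$ seeds moves to the product of their signs. In all other cases the next state is $0$. The reward at a site is $(1+x_i)/2$.

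Let $\mu_l$ be the average of $\prod_{j\in I}v_j$ over sets $I$ of size $l$. Call an action *uninformed* if $|\sum_jv_j|\le n^{3/4}$. For such an action, put $\theta=\max\{l/n,n^{-1/2}\}$. For complex $t$ with $|t|=\rho=l/(n\sqrt\theta)$,

$$\Big|\prod_j(1+tv_j)\Big|\le\exp\big(n\rho^2/2+n^{3/4}\rho\big)\le e^{3l/2}.$$

Cauchy's coefficient estimate and $\binom nl\ge(n/l)^l$ give $\mu_l^2\le(e^3\theta)^l$.

Condition on the number of seeds at each site, whose law does not involve $s$ or $u$. The product of any $r$ nonzero outputs has mean $\mu_{rD}$. By Parseval's identity, the $\chi^2$ divergence of these outputs from independent fair signs is at most

$$\sum_{r=1}^R\binom Rr\mu_{rD}^2.$$

If $rD\le\sqrt n$, the summand is at most $(e^{3D}n^{1-D/2})^r$. Otherwise $\theta=rD/n\le e^{-5}$ and $\binom Rr\le(e^{-4}/\theta)^r$, so the summand is at most $e^{-r}$. The sum is $O_D(n^{1-D/2})$.

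The response to an uninformed action is therefore within total variation $O_D(n^{1/2-D/4})$ of that of a null simulator, which uses fair signs and ignores $s$. Against the null simulator, all queries and the returned policy are independent of $s$. Each query, and the policy's first action, then fails to be uninformed with probability at most $2e^{-\sqrt n/2}$. Coupling the two simulators, the first action of the policy returned in the real interaction fails to be uninformed with probability $O_D((N+1)n^{1/2-D/4})$.

A receiver gets exactly $D$ seeds with probability tending to $1/(e\,D!)$. The action $u=s$ is optimal at every step and has $\mu_D=1$. An uninformed first action therefore loses $(1-o(1))\gamma n/(2e^6D\cdot D!)$, which exceeds $2\alpha n$ for large $n$. A successful planner must avoid such an action with probability at least $1/3$. ■

## 6. Summary and Conclusions

The tamarisk MDP has a complete dependency graph, yet it admits a polynomial-time approximation scheme at accuracy $\alpha R_{max}$. A district affects its surroundings through a few quantities, and fixing these in advance costs little. The resulting policy gives each district a quota and tables of actions.

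The cost in simulator calls depends sharply on what is known about dispersal. With a known kernel from the classes studied here and uniform emission, it is independent of the size of the landscape. With an unknown river kernel of bounded load, it is polynomial in that size, and the exponent must grow as the accuracy improves.

Three questions remain open. The first is whether the error can be made proportional to the budget, which would cover small budgets on large networks. The second is whether the load bound can be removed from Theorem 15. The third is whether monotone dynamics allow a polynomial dependence on $1/\alpha$. Our lower bounds use parity rules, so they do not exclude this for realistic invasions.

## References

M. Alkaee Taleghan, T. G. Dietterich, M. Crowley, K. Hall, and H. J. Albers. PAC optimal MDP planning with application to invasive species management. *JMLR*, 16:3877–3903, 2015.

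S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

M. G. Azar, R. Munos, and H. J. Kappen. On the sample complexity of reinforcement learning with a generative model. *ICML*, 2012.

A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probability Theory and Related Fields*, 168, 2017.

P. Carpentier, J.-P. Chancelier, M. De Lara, and F. Pacaud. Mixed spatial and temporal decompositions for large-scale multistage stochastic optimization problems. *Journal of Optimization Theory and Applications*, 186, 2020.

T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

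H. B. Hunt III, M. V. Marathe, and R. E. Stearns. Complexity and approximability of quantified and stochastic constraint satisfaction problems. *Electronic Notes in Discrete Mathematics*, 9, 2001.

J. Jackson and D. Lacker. Approximately optimal distributed stochastic controls beyond the mean field setting. arXiv:2301.02901, 2023.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *IJCAI*, 1999.

L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.

Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. arXiv:2006.06555, 2020.

R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing*, 9(3), 1980.

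C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.

R. Muneepeerakul, S. A. Levin, A. Rinaldo, and I. Rodriguez-Iturbe. On biodiversity in river networks: a trade-off metapopulation model and comparative analysis. *Water Resources Research*, 43(7), 2007.

S. Nicol, R. Sabbadin, N. Peyrard, and I. Chadès. Finding the best management policy to eradicate invasive species from spatial ecological networks with simultaneous actions. *Journal of Applied Ecology*, 2017.

S. Oum and P. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory B*, 96(4), 2006.

M. Péron, P. L. Bartlett, K. H. Becker, K. Helmstedt, and I. Chadès. Two approximate dynamic programming algorithms for managing complete SIS networks. *ACM COMPASS*, 2018.

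G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multi-agent networked systems. arXiv:1912.02906, 2019.

T. Schmidt and K. Cui. Mean-field control on sparse graphs: from local limits to GNNs via neighborhood distributions. arXiv:2601.21477, 2026.

X. Wu, D. Sheldon, and S. Zilberstein. Stochastic network design in bidirected trees. *NeurIPS*, 2014.

Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman. Global convergence of localized policy iteration in networked multi-agent reinforcement learning. arXiv:2211.17116, 2022.

M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
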